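# Universal Subsampling Intervals via Noise Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling is the standard way to attach uncertainty to a learning algorithm, but its guarantees rest on limit theorems that fail for many high-dimensional fits. We show that one subsampling interval is valid whenever no single observation has a noticeable effect. Refit a statistic on $B$ random subsamples, each keeping a fraction $\rho$ of the data, and report the slightly padded range of the results. For every $\rho<1$, the probability of missing the median of the refitted statistic is at most its limit for the sample mean, plus a remainder controlled by the largest leave-one-out change. In particular, 39 half-samples give asymptotic 95% coverage. No limit distribution, smoothness or condition on the dimension is required. For statistics with bounded differences, we also prove an empirical Bernstein-type inequality with explicit constants. Lower bounds for all black-box procedures show that the exponent in the number of refits and the order of the padding are optimal. As applications, we obtain valid intervals for least absolute deviation, quantile and Huber regression in proportional dimension. We also show that a learner's expected risk can be tested with barely more data than it trains on, under stability too weak to make the risk concentrate.

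## 1 Introduction

Uncertainty about a complex fit is usually assessed by refitting on resampled data. This is hard to justify when the dimension $p$ is comparable to the sample size $n$, because a fit on a small subsample is then a different statistical object, or is not even defined. El Karoui and Purdom (2018) showed that the bootstrap and the jackknife are inconsistent in this regime; see also Clarté et al. (2024). Their repairs depend on the model, and they suggested that a universal method may be difficult to find. Luo and Barber (2024) found a related barrier. A black-box test of a learner's expected risk has little power unless the sample is many times larger than the training set. The stability conditions they study help only when the fitted model is essentially nonrandom. This leaves a basic question: *is there a resampling interval, built from refits on most of the data, that is valid for every stable statistic?*

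Earlier guarantees fall into three groups. The first relies on an asymptotic description of the statistic. Subsampling needs a limit law and a vanishing sampling fraction (Politis and Romano, 1994), while a fixed fraction is known to work for asymptotically linear statistics (Wu, 1990; Li et al., 2026). Intervals for cross-validation (Austern and Zhou, 2020; Bayle et al., 2020) and a recent bootstrap for high-dimensional least squares (Liang and Ma, 2026) also belong here. The second group uses exact symmetry or independence. Hartigan (1969) treated half-sample means of symmetric data. The HulC of Kuchibhotla et al. (2024) takes the range of estimates from disjoint batches. It applies to any statistic, but at the 95% level each fit sees only a fifth or a sixth of the data. The third group uses concentration. If one observation changes the statistic by at most $c$, McDiarmid (1989) gives width of order $c\sqrt n$, whatever the true spread. Maurer and Pontil (2018) adapt to the variance when second-order differences are also small.

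We keep the range used by Hartigan and by the HulC, and let the subsamples overlap heavily. We call the result the Overlapping Subsample Hull (OSH). Its target is the median of the refitted statistic, which is the parameter itself for a median-unbiased estimator. Overlap makes the refits dependent in an unknown way, so the difficulty is to bound the chance that all of them land on one side of the target. *We show that the sample mean is the worst case.* The number of refits can therefore be calibrated without looking at the data.

This comparison is a form of the Majority Is Stablest theorem (Mossel et al., 2010; Mossel, 2010), whose Gaussian version is due to Borell (1985). The discrete versions depend on the smallest atom of the sample space, so they do not cover general data. We use the function of Mossel and Neeman (2015) and the coordinate-by-coordinate argument of De et al. (2016). The new steps are to separate the selection of an observation from its value, and to control the error by a maximal inequality in place of hypercontractivity. Together they remove all conditions on the sample space.

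This work makes four contributions. First, we prove a sharp coverage bound for OSH (Section 2). Second, we give an exponential inequality for every statistic with bounded differences, with no condition on interactions (Section 3.1). Third, we prove lower bounds on the number of refits and on the padding (Section 3.2). Finally, Section 4 treats nonsmooth regression in proportional dimension and the evaluation of learning algorithms. All proofs appear in the Supplementary Material (SM).

## 2 Overlapping Subsample Hull

### 2.1 Subsampling and Influence

Let $Z=(Z_1,\dots,Z_n)$ be independent observations, not necessarily identically distributed. Fix $\rho\in(0,1)$ and put $s:=(1-\rho)/\rho$. A subsample is $S=\{i:\xi_i=1\}$, where the $\xi_i$ are i.i.d. Bernoulli$(\rho)$ and independent of $Z$. A *statistic* is a real measurable function $F=f(S,Z_S)$, with $Z_S=(Z_i)_{i\in S}$. Its median and mean refer to the joint randomness of $(S,Z)$.

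We write $\Phi,\phi$ for the standard normal distribution function and density, and $W,W_1,W_2,\dots$ for independent standard normals. Also, $\mathrm{cl}(x):=\min\{1,\max\{0,x\}\}$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Definition 2.1.** A random variable $\Delta=\Delta(S,Z)$ is an *influence envelope* of a function $F$ of $(S,Z)$ if, for each $k$, there is a function $F^{(k)}$ of $(S,(Z_i)_{i\ne k})$ with $|F-F^{(k)}|\le\Delta$.

For a statistic, the largest leave-one-out change
$$\max_{k\in S}\big|f(S,Z_S)-f(S\setminus k,Z_{S\setminus k})\big|$$
is always an influence envelope. The definition is more permissive, since $F^{(k)}$ may depend on whether $k$ is selected. Section 4.1 uses this freedom.

### 2.2 Coverage Guarantee

Draw independent subsamples $S_1,\dots,S_B$ and compute $F_b=f(S_b,Z_{S_b})$. The OSH with padding $\delta\ge0$ is
$$I_\delta:=\Big[\min_{b\le B}F_b-\delta,\ \max_{b\le B}F_b+\delta\Big].$$
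Its calibration uses $\Gamma(B,\rho):=\mathbb E\,\Phi(W/\sqrt s)^B$. This is the probability that $B$ standard normals with common correlation $\rho$ are all positive.

**Theorem 2.1.** There is an absolute constant $C$ with the following property. Let $F$ be any statistic, with a median $\theta$ and an influence envelope $\Delta$. For all $B\ge1$ and $\delta>0$,
$$\mathbb P(\theta\notin I_\delta)\le 2\,\Gamma(B,\rho)+CB\left(\frac{\|\min\{1,\Delta/\delta\}\|_2}{1-\rho}\right)^{1/4}.\tag{1}$$

For fixed $B$ and $\rho$, the remainder vanishes as soon as $\Delta/\delta\to0$ in probability, at any rate. We therefore take the smallest $B$ with $2\Gamma(B,\rho)\le\alpha$. Since $\Phi(W)$ is uniform, $\Gamma(B,1/2)=1/(B+1)$, and $B=39$ gives $\alpha=0.05$. This is the calibration Hartigan (1969) obtained for means of symmetric data.

The length of $I_\delta$ is at most $2\max_b|F_b-\theta|+2\delta$, so it follows the actual spread of the statistic. Dropping the padding adds at most $B\,\mathbb P(0<|F-\theta|\le\delta)$ to (1).

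**Remark 2.1.** The leading term in (1) cannot be improved. For the mean of bounded, symmetric i.i.d. variables with variance $\sigma^2>0$, the variables $\sqrt n(F_b-\theta)/\sigma$ converge jointly to $W+\sqrt s\,W_b$. With $\delta=n^{-3/4}$, the remainder vanishes and the miscoverage tends to $2\Gamma(B,\rho)$.

Now let $\rho\to1$ with $B$ calibrated as above. The variable $\sqrt s\max_bW_b$ has variance at most $s$, and it changes by $o_P(1)$ when $B$ changes by one. It must therefore converge in probability to $\Phi^{-1}(1-\alpha/2)$. In this classical case, OSH approaches the full-sample Wald interval.

### 2.3 Comparison with the Sample Mean

Theorem 2.1 follows from a comparison in convex order. For $y\in[0,1]$, define
$$Q^\star_y:=\Phi\left(\frac{\Phi^{-1}(y)-\sqrt\rho\,W}{\sqrt{1-\rho}}\right).$$
This is the limiting conditional probability, given the data, that a subsample mean falls below its $y$-quantile. It has mean $y$, and $\mathbb E(Q_y^\star)^B$ is continuous and increasing in $y$, with value $\Gamma(B,\rho)$ at $y=1/2$.

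**Theorem 2.2.** Let $G$ be a statistic with values in $[0,1]$, mean $y$ and influence envelope $\Delta$. Put $Q:=\mathbb E[G\mid Z]$. For every convex $\Psi\in C^2[0,1]$,
$$\mathbb E\Psi(Q)\le\mathbb E\Psi(Q^\star_y)+C\{\Psi'(1)-\Psi'(0)\}\left(\frac{\|\Delta\|_2}{1-\rho}\right)^{1/4},$$
where $C$ is an absolute constant.

Theorem 2.1 uses $\Psi(x)=x^B$. Randomized algorithms with a fresh seed for each refit are covered by averaging $G$, $G^{(k)}$ and $\Delta$ over the seed.

## 3 Finite-sample Analysis

Call a statistic *$c$-stable* if adding one observation to any subsample changes it by at most $c>0$. Theorem 2.1 already gives finite-sample coverage for such statistics when $\delta$ is a large multiple of $c$. This section finds the right multiple.

### 3.1 An Empirical Bernstein-type Inequality

**Theorem 3.1.** Let $F$ be $c$-stable. For $\lambda>0$ and $\omega:=se^{-\lambda c}$,
$$\mathbb E\Big[\big(\mathbb E[e^{\lambda(F-\mathbb EF)}\mid Z]\big)^{-\omega}\Big]\le1.$$
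Consequently, with probability at least $1-\alpha$,
$$\mathbb EF\le\frac1\lambda\log\mathbb E[e^{\lambda F}\mid Z]+\frac{e^{\lambda c}\log(1/\alpha)}{s\lambda}.\tag{2}$$

The right side of (2) involves only subsamples of the observed data. Consider $F=(\rho n)^{-1}\sum_{i\in S}Z_i$ for bounded, centered i.i.d. variables with variance $\sigma^2>0$. The best $\lambda$ gives the sample mean plus $(1+o_P(1))\sigma\sqrt{2\log(1/\alpha)/n}$, which has Bernstein's leading constant.

Theorem 3.1 is a reverse hypercontractive inequality, and we tensorize it in the usual way (Borell, 1982; Mossel et al., 2013). A related dimension-free inequality between two Bernoulli densities appears in Talagrand (1995). The next result needs only finitely many refits.

**Corollary 3.1.** Let $F$ be $c$-stable with a median $\theta$. Set
$$K:=2+\frac{4\rho}{1-\rho}\log_2\frac4\alpha.$$
If $B\ge2^K\log(4/\alpha)$, then $\mathbb P(\theta\in I_{cK})\ge1-\alpha$ for every $n$ and every distribution.

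For example, let $\hat\beta$ minimize $\sum_{i\in S}l(Y_i,X_i^\top\beta)+n\lambda_0\|\beta\|^2/2+h(\beta)$. Here $h$ is convex, $l(y,\cdot)$ is convex and $L$-Lipschitz, and $\|X_i\|\le\sqrt p$. By strong convexity, every 1-Lipschitz function of $\hat\beta$ is $c$-stable with $c=L\sqrt p/(n\lambda_0)$ (Bousquet and Elisseeff, 2002). This covers support vector machines and elastic-net quantile regression. When $p\asymp n$, the padding is $O(n^{-1/2})$, whereas McDiarmid's interval does not shrink at all.

### 3.2 Optimality of the Refit Count and the Padding

A *black-box procedure* sees $n$ i.i.d. observations in $[0,1]$. It may randomize and may evaluate $f$ adaptively on finitely many data sets of its choice, including synthetic ones. It then returns an interval. Call it *valid* if it covers the median of $f(Z_S)$ with probability at least $1-\alpha$, for every distribution and every $c$-stable $f$ whose median is unique. Let $I^0$ be its output when $f\equiv0$ and the data are uniform.

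**Theorem 3.2.** Fix $\rho$ and $\alpha$, and consider valid procedures as $n\to\infty$.

1. Suppose $c\sqrt n\to\infty$, at most a fixed number $B$ of evaluations is made, and $\mathbb P(1\in I^0)\to0$. Then $\alpha\ge\frac12\Phi(-\sqrt{2s\log B})$.
2. Suppose $\rho\ge1/2$ and $k:=\lfloor\log(1/(8\alpha))/(4(1-\rho))\rfloor\ge3$. With any number of evaluations, $\mathbb P(c(k-2)\in I^0)\ge1/2-o(1)$.

As $\alpha\to0$, the first part forces $B\ge\alpha^{-\rho/(1-\rho)+o(1)}$. The calibration of Section 2.2 attains this exponent (SM S1.4). The second part shows that padding of order $c\log(1/\alpha)/(1-\rho)$ is necessary even when all refits agree. Corollary 3.1 attains this order.

## 4 Applications

### 4.1 Nonsmooth Regression in Proportional Dimension

Let $Y_i=X_i^\top\beta+\varepsilon_i$ with $X_i=(X_{i1},\tilde X_i)\in\mathbb R^p$. Let $\hat\beta(S)$ be any measurable minimizer of $\sum_{i\in S}l(Y_i-X_i^\top b)$ over $b$, with no penalty. Write $X_{i1}=\gamma^\top\tilde X_i+V_i$ for a deterministic $\gamma$. Let $N_i$ be a random element that determines $(\tilde X_i,\varepsilon_i)$, with the pairs $(N_i,V_i)$ i.i.d. Their law may change with $n$, subject to four conditions with fixed constants $\kappa,C_0$.

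**(A1)** $p\le\kappa n$ and $\kappa<\rho$.

**(A2)** $\mathbb E[V_i\mid N_i]=0$ and $\mathbb E|V_i|^5\le C_0$. The variance $\sigma_i^2:=\mathbb E[V_i^2\mid N_i]$ satisfies $\lim_{t\downarrow0}\limsup_n\mathbb P(\sigma_i<t)=0$.

**(A3)** Given $\tilde X_i$, the error $\varepsilon_i$ has a density bounded by $C_0$.

**(A4)** The loss $l$ is fixed and convex, with unique minimizer $0$. Either $l$ is Lipschitz, or $l(t)=t^2/2$ with $\mathbb E[\varepsilon_i\mid\tilde X_i]=0$ and $\mathbb E[\varepsilon_i^4\mid\tilde X_i]\le C_0$.

**Theorem 4.1.** Under (A1–4), for fixed $B$ and $\rho$,
$$\liminf_{n\to\infty}\ \mathbb P\Big(\min_b\hat\beta_1(S_b)\le\beta_1\le\max_b\hat\beta_1(S_b)\Big)\ge1-2\Gamma(B,\rho).$$

Here the target is the true coefficient and no padding is used. Any $\kappa<1$ can be handled by choosing $\rho>\kappa$. The other covariates may have any distribution. For the absolute, quantile and Huber losses, the errors need neither moments nor symmetry.

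The conditions include the Gaussian and elliptical designs studied by El Karoui and Purdom (2018). Let $X_i=\lambda_i\Sigma^{1/2}g_i$ with $\Sigma\succ0$ and $g_i$ standard Gaussian, where $\lambda_i,g_i,\varepsilon_i$ are independent. Suppose $\lambda_i$ has a fixed law with a finite fifth moment and no atom at zero. After a linear change of coordinates, any fixed nonzero contrast is a multiple of $\beta_1$. Moreover, $V_i$ is $\lambda_i$ times a standard normal independent of $N_i=(\lambda_i,\tilde X_i,\varepsilon_i)$, so (A2) holds.

### 4.2 Evaluating a Learning Algorithm

Let the data be i.i.d., and let $\mathcal A$ be a learner with a loss $\ell$ taking values in $[0,1]$. With a fresh observation $Z_0$, its expected risk and its $L^q$ stability at training size $m$ are
$$R_m:=\mathbb E\,\ell(\mathcal A(Z_{1:m}),Z_0),\qquad \gamma_q:=\max_{k\le m}\big\|\ell(\mathcal A(Z_{1:m}),Z_0)-\ell(\mathcal A(Z_{1:m\setminus k}),Z_0)\big\|_q.$$
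Fix $\eta>0$ and $\rho\in(1/(1+\eta),1)$. Take $n=\lceil(1+\eta)m\rceil$ observations and a separate holdout set whose size tends to infinity at any rate. Let $F$ be the average holdout loss of $\mathcal A$ trained on the first $m$ members of $S$, with $F=0$ if $|S|<m$.

**Corollary 4.1.** For every $\alpha,\delta>0$ there is $B=B(\alpha,\delta,\rho)$ such that
$$\liminf_{m\to\infty}\mathbb P(R_m\in I_{3\delta})\ge1-\alpha$$
along every sequence of distributions and learners with $m^{1/q}\gamma_q\to0$ for some $q\in[1,\infty]$.

Rejecting the hypothesis $R_m\ge\tau$ when the interval lies below $\tau$ gives a test of asymptotic level $\alpha$. Its power tends to one whenever the fitted model has risk at most $\tau-4\delta$ with probability tending to one.

For $q>2$, the stability condition does not force the risk to concentrate. For example, take random signs as data and a learner whose loss is $\mathrm{cl}(m^{-1/2}\sum_iZ_i)$ at every test point. Then $\gamma_q\le m^{-1/2}$, while the risk has a nondegenerate limit. Stability in any moment above the second thus gets past the barrier of Luo and Barber (2024). Their construction, in which a point of probability of order $1/m$ ruins the fit, has $\gamma_q\asymp m^{-1/q}$ and lies exactly at the boundary of the corollary.

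## 5 Discussion

Subsampling at a fixed fraction has a coverage guarantee that does not depend on a limit distribution. Small individual influence suffices, and the sample mean determines the calibration.

The guarantee has limits. Its general target is the center of the statistic at the subsample size, so it does not remove bias. Coverage is exact in the limit for sample means but can be conservative for nonlinear statistics, and we do not claim exact coverage in Theorem 4.1. The exponent $1/4$ in (1) is not optimized. Finally, the optimal refit exponent and the optimal padding come from two different arguments, and attaining both at once remains open.

---

# Supplementary Material (SM)

## S1 Proof

### S1.1 Common Notation and Lemmas

In S1.1 and S1.2, $C$ is an absolute constant that may change between lines. Put $r:=\sqrt\rho$ and $W':=rW+\sqrt{1-\rho}\,W_1$. For $x,y\in[0,1]$, define
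$$J(x,y):=\mathbb P\big(W\le\Phi^{-1}(x),\,W'\le\Phi^{-1}(y)\big)=\mathbb E\big[\mathbf 1\{W\le\Phi^{-1}(x)\}\,Q^\star_y\big].\tag{S1}$$
The function $J$ is 1-Lipschitz in each argument. Both factors in the last expectation decrease in $W$, so $J(x,y)\ge xy$.

**Lemma S1.** For $x,y\in(0,1)$, let $a=\Phi^{-1}(x)$ and $b=\Phi^{-1}(y)$, and let $\pi$ be the density of $(W,W')$ at $(a,b)$. Then
$$J_{xx}=-\frac{r\pi}{\phi(a)^2},\qquad J_{xy}=\frac{\pi}{\phi(a)\phi(b)},\qquad J_{yy}=-\frac{r\pi}{\phi(b)^2}.$$
On $[\epsilon,1-\epsilon]^2$, all third derivatives of $J$ are bounded by $\Lambda:=C/((1-\rho)\epsilon^2)$.

*Proof.* We have $J_x=\Phi((b-ra)/\sqrt{1-\rho})$, and symmetrically for $J_y$. Differentiating with $a'(x)=1/\phi(a)$ gives the three identities. The Gaussian tail bound $\min\{x,1-x\}\le C\phi(a)/(1+|a|)$ yields $|a'|\le C/\epsilon$ and $|a''|=|a|/\phi(a)^2\le C/\epsilon^2$. The same holds for $b$. Each third derivative of $J$ is a second derivative of $J_x$ or $J_y$, and $\Phi',\Phi''$ are bounded. The chain rule gives the claim. ∎

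We reveal the variables in the order $\xi_1,Z_1,\xi_2,Z_2,\dots$. Write $\mathcal F_k:=\sigma(\xi_{\le k},Z_{\le k})$ and $\mathcal F_k^-:=\sigma(\xi_{\le k},Z_{<k})$.

**Lemma S2.** Let $G\in[0,1]$ be a function of $(S,Z)$ with influence envelope $\Delta$. Define its selection and value increments by
$$e_k:=\mathbb E[G\mid\mathcal F_k^-]-\mathbb E[G\mid\mathcal F_{k-1}],\qquad d_k:=\mathbb E[G\mid\mathcal F_k]-\mathbb E[G\mid\mathcal F_k^-].$$
Then $\|\max_k|d_k|\|_2\le4\|\Delta\|_2$ and $\|\sum_k(e_k^2+d_k^2)\|_2\le C$.

*Proof.* For the first bound we may assume $\Delta\in L^2$. Since $G^{(k)}$ does not depend on $Z_k$, its conditional expectations given $\mathcal F_k$ and $\mathcal F_k^-$ agree. Hence
$$|d_k|\le\mathbb E[\Delta\mid\mathcal F_k]+\mathbb E[\Delta\mid\mathcal F_k^-].$$
Doob's $L^2$ maximal inequality gives the first bound. The second is Burkholder's inequality $\mathbb E\{\sum_k(e_k^2+d_k^2)\}^2\le C\,\mathbb E(G-\mathbb EG)^4$. ∎

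**Lemma S3.** Let $H=h(Z)$ and $G=g(S,Z_S)$ take values in $[0,1]$, with influence envelopes of $L^2$ norm at most $\zeta$. For $\epsilon\in(0,1/2)$,
$$\mathbb E[HG]\le J(\mathbb EH,\mathbb EG)+4\epsilon+\frac{C\zeta}{(1-\rho)\epsilon^2}.$$

*Proof.* Replace $H$ by $\epsilon+(1-2\epsilon)H$, and likewise $G$. This changes each of $\mathbb E[HG]$ and $J(\mathbb EH,\mathbb EG)$ by at most $2\epsilon$, and the envelopes remain valid. All conditional expectations of $H$ and $G$ now lie in $[\epsilon,1-\epsilon]$.

Let $x_k:=\mathbb E[H\mid\mathcal F_k]$ and $y_k:=\mathbb E[G\mid\mathcal F_k]$. The selection increments of $H$ vanish, and $D_k:=x_k-x_{k-1}$ is a function of $Z_{\le k}$. For $G$, we have $y_k=y_{k-1}+e_k+d_k$. Since $G$ ignores $Z_k$ when $\xi_k=0$, we can write $d_k=\xi_k\tilde d_k$, with $\tilde d_k$ determined by $\mathcal F_{k-1}$ and $Z_k$.

Expand $J$ to second order around $(x_{k-1},y_{k-1}+e_k)$, and then move the Hessian to $(x_{k-1},y_{k-1})$. With $u_k:=(D_k,d_k)^\top$, Lemma S1 gives
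$$\begin{aligned}J(x_k,y_k)\le{}&J(x_{k-1},y_{k-1}+e_k)+\nabla J(x_{k-1},y_{k-1}+e_k)^\top u_k\\&+\tfrac12u_k^\top\nabla^2J(x_{k-1},y_{k-1})u_k+C\Lambda(\|u_k\|+|e_k|)\|u_k\|^2.\end{aligned}$$

**The first two terms.** Since $J$ is concave in $y$, the first term has conditional mean at most $J(x_{k-1},y_{k-1})$ given $\mathcal F_{k-1}$. The second has mean zero given $\mathcal F_k^-$.

**The quadratic term.** Evaluate $a,b,\pi$ at $(x_{k-1},y_{k-1})$, and put $U:=D_k/\phi(a)$ and $V:=\tilde d_k/\phi(b)$. The quadratic form equals
$$\pi(-rU^2+2\xi_kUV-r\xi_kV^2).$$
The indicator $\xi_k$ has mean $r^2$ and is independent of $(\mathcal F_{k-1},Z_k)$. Averaging over it gives $-r\pi(U-rV)^2\le0$.

**The remainder.** We have $(\|u_k\|+|e_k|)\|u_k\|^2\le2\|u_k\|(\|u_k\|^2+e_k^2)$. By Cauchy–Schwarz and Lemma S2, applied to both $H$ and $G$, the sum of these terms has expectation at most
$$2\,\Big\|\max_k\|u_k\|\Big\|_2\,\Big\|\sum_k(D_k^2+d_k^2+e_k^2)\Big\|_2\le C\zeta.$$
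This step does not require the selection increments $e_k$ to be small.

Summing over $k$ gives $\mathbb EJ(H,G)\le J(\mathbb EH,\mathbb EG)+C\Lambda\zeta$. Since $HG\le J(H,G)$, the lemma follows. ∎

### S1.2 Proof of Theorems 2.2 and 2.1

**Theorem 2.2.** Fix $u\in[0,1]$ and $\epsilon\in(0,1/2)$, and let $H:=\mathrm{cl}((Q-u)/\epsilon)$. The variable $\mathbb E[G^{(k)}\mid Z]$ does not depend on $Z_k$ and is within $\mathbb E[\Delta\mid Z]$ of $Q$. So $H$ has an influence envelope of norm at most $\|\Delta\|_2/\epsilon$.

We have $(Q-u)_+\le H(Q-u)+\epsilon$ and $\mathbb E[HQ]=\mathbb E[HG]$. Also, (S1) gives $J(x,y)-ux\le\mathbb E(Q_y^\star-u)_+$ for every $x$. Lemma S3 therefore yields
$$\mathbb E(Q-u)_+\le\mathbb E(Q_y^\star-u)_++5\epsilon+\frac{C\|\Delta\|_2}{(1-\rho)\epsilon^3}.$$
Let $\nu:=(\|\Delta\|_2/(1-\rho))^{1/4}$. Taking $\epsilon=\nu$ gives
$$\mathbb E(Q-u)_+\le\mathbb E(Q_y^\star-u)_++C\nu.$$
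This bound is trivial if $\nu\ge1/2$, and follows by letting $\epsilon\to0$ if $\nu=0$. To finish, use $\mathbb EQ=\mathbb EQ_y^\star$ and
$$\Psi(x)=\Psi(0)+\Psi'(0)x+\int_0^1(x-u)_+\Psi''(u)\,du.\qquad∎$$

**Theorem 2.1.** Take $G:=\mathrm{cl}((F-\theta)/\delta)$. It has mean at most $1/2$ and influence envelope $\min\{1,\Delta/\delta\}$. The refits are independent given $Z$, so
$$\mathbb P\big(\min_bF_b>\theta+\delta\big)\le\mathbb EQ^B.$$
Theorem 2.2 with $\Psi(x)=x^B$ bounds this by $\Gamma(B,\rho)$ plus a remainder of the stated form. Apply the same argument to $-F$ and add the two bounds. ∎

### S1.3 Proof of Theorem 3.1 and Corollary 3.1

**One observation.** Let $h(t):=(1-\rho+\rho e^t)^{-\omega}$. Then
$$h''(t)=\omega\rho e^t(1-\rho+\rho e^t)^{-\omega-2}\{\omega\rho e^t-(1-\rho)\},$$
which is nonpositive for $t\le\lambda c$. On that range, $h(t)\le h(0)+h'(0)t=1-\omega\rho t$. Thus every bounded random variable $T\le\lambda c$ satisfies
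$$\mathbb Eh(T)\le e^{-\omega\rho\,\mathbb ET}.$$
For $n=1$, subtract a constant so that $f(\emptyset)=0$, and take $T=\lambda f(\{1\},Z_1)$. Since $\lambda\mathbb EF=\rho\,\mathbb ET$, this is the theorem.

**Tensorization.** For a positive variable $X$, write $\|X\|_{-\omega}:=(\mathbb EX^{-\omega})^{-1/\omega}$. This functional is increasing and homogeneous, and it is concave by the reverse Minkowski inequality. A $c$-stable statistic is bounded, and the theorem states that
$$\big\|\mathbb E_\xi e^{\lambda F}\big\|_{-\omega}\ge e^{\lambda\mathbb EF}.$$
Fix $Z_1$ and apply the functional in $Z_2,\dots,Z_n$ only. Concavity and the induction hypothesis give
$$\big\|\mathbb E_{\xi_1}\mathbb E_{\xi_{>1}}e^{\lambda F}\big\|_{-\omega}\ge\mathbb E_{\xi_1}\big\|\mathbb E_{\xi_{>1}}e^{\lambda F}\big\|_{-\omega}\ge\mathbb E_{\xi_1}e^{\lambda\bar F},$$
where $\bar F:=\mathbb E[F\mid\xi_1,Z_1]$ is a $c$-stable statistic of one observation. Now apply the functional in $Z_1$ and use the case $n=1$. This completes the induction. Markov's inequality gives (2). ∎

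**Corollary 3.1.** The statistic $F':=-\min\{(\theta-F)_+,cK\}$ is $c$-stable and has mean at least $-cK/2$. Take $\lambda=(\log2)/c$, so that $\omega=s/2$. With $Q:=\mathbb P(F>\theta-cK\mid Z)$,
$$\mathbb E[e^{\lambda(F'-\mathbb EF')}\mid Z]\le2^{K/2}(Q+2^{-K}).$$
Theorem 3.1 and Markov's inequality give
$$\mathbb P(Q\le2^{-K})\le2^{(1-K/2)s/2}=\alpha/4.$$
When $Q>2^{-K}$, the conditional probability that all refits are at most $\theta-cK$ is at most $\exp(-B2^{-K})\le\alpha/4$. The same argument applies to $-F$. ∎

### S1.4 Proof of Theorem 3.2

**A hidden instance.** Draw $n^3$ independent uniform support points in $[0,1]$, and give them i.i.d. marks. Let the data be uniform on this support. With probability $1-O(1/n)$, the observations are distinct. Conditionally on that event, they are i.i.d. uniform on $[0,1]$, and their marks are i.i.d. and independent of them.

We will define a statistic $f_1$ that depends only on the distinct support points in its input. First run the procedure with $f\equiv0$. Almost surely, its queries contain no unobserved support point. For the purpose of evaluating $f_1$, each query is therefore a subset of the observations, chosen independently of the marks. Let $E$ be the event that $f_1$ vanishes on all these queries. On $E$, the run with $f_1$ returns the same interval $I^0$.

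Suppose $f_1$ is $c$-stable and has the unique median $\theta_1$ with probability $1-o(1)$ over the instance. Averaging the validity guarantee over the instance gives
$$\alpha\ge\mathbb P(E,\ \theta_1\notin I^0)-o(1).\tag{S2}$$

**Part 1.** Use uniform signs as marks. Let $M$ count the distinct support points in the input, and let $T$ be the sum of their marks divided by $\sqrt{\rho n}$. For small fixed $t>0$, put
$$f_1:=\min\Big\{\mathrm{cl}\Big(2+\frac Tt\Big),\ \mathrm{cl}\Big(2-\frac{|M-\rho n|}{tn}\Big)\Big\}.$$
One observation changes $f_1$ by $O(n^{-1/2})$, so it is $c$-stable for large $n$. The average of all marks is $O_P(n^{-3/2})$. Given the instance, the probability that $f_1(Z_S)=1$ thus tends in probability to $\Phi(t)>1/2$. Hence $\theta_1=1$.

A query with $|M-\rho n|\ge2tn$ returns zero. For any other query $b$, write $r_b=M/n$ and
$$T_b=\frac{r_b}{\sqrt\rho}\,\bar W+R_b,$$
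where $\bar W$ is $n^{-1/2}$ times the sum of all observed marks. Each $R_b$ is uncorrelated with $\bar W$ and has variance $r_b(1-r_b)/\rho$.

Along any subsequence on which their covariance converges, these at most $B+1$ sums of independent signs have a Gaussian limit. In that limit, the $R_b$ are independent of $\bar W$. A union bound given $\bar W$ shows that, uniformly over the queries,
$$\mathbb P(E\mid\text{queries})\ge\mathbb E\Big(1-B\sup_{|v-\rho|\le2t}\Phi\Big(\frac{vW+2t\sqrt\rho}{\sqrt{v(1-v)}}\Big)\Big)_+-o(1).$$
Apply (S2), then let $n\to\infty$ and $t\to0$. This gives
$$\alpha\ge\mathbb E\big(1-B\,\Phi(W/\sqrt s)\big)_+.$$
On $\{W\le-\sqrt{2s\log B}\}$ the integrand is at least $1/2$, because $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. This proves Part 1.

**Part 2.** Let $\nu:=k/(1-\rho)$ and $a:=\nu-2k\ge0$. Use Bernoulli$(\nu/n)$ marks. Let $M$ now count the distinct support points with mark one in the input, and put
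$$f_1:=c\min\{(M-a-1)_+,\,k-2\}.$$
This statistic is $c$-stable. The smallest median of a Poisson variable with mean $\mu$ lies in $[\mu-\log2,\mu+1/3]$ (Choi, 1994). On a subsample, $M$ is asymptotically Poisson with mean $\rho\nu=a+k$. So $M\ge a+k-1$ with limiting probability above $1/2$, and $\theta_1=c(k-2)$.

The event $E$ occurs if the whole sample contains at most $a+1$ points with mark one. On the event that the observations are distinct, this condition is independent of $I^0$. Cauchy–Schwarz applied to the Poisson likelihood ratio gives
$$\tfrac14\le\mathbb P(\mathrm{Poi}(a)\le a+1)^2\le e^{(\nu-a)^2/\nu}\,\mathbb P(\mathrm{Poi}(\nu)\le a+1).$$
The limiting probability of the condition is therefore at least $\frac14e^{-4k(1-\rho)}\ge2\alpha$. Now (S2) gives $\mathbb P(\theta_1\notin I^0)\le1/2+o(1)$. ∎

**The matching refit count.** We have $\Gamma(B,\rho)=\mathbb P(\sqrt s\max_bW_b\le W)$, so for every $x$,
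$$\Gamma(B,\rho)\le\Phi(x)^B+\Phi(-\sqrt s\,x).$$
Take $x=(1-\epsilon)\sqrt{2\log B}$ for fixed $\epsilon\in(0,1)$. The first term decays faster than any power of $B$, and the second is at most $B^{-s(1-\epsilon)^2}$. Thus $\Gamma(B,\rho)\le B^{-s+o(1)}$, and $B=\alpha^{-1/s+o(1)}$ suffices.

### S1.5 Proof of Theorem 4.1

**Reduction to a score.** After reparametrization, the residuals at any candidate are $\varepsilon_i-tV_i-\tilde X_i^\top b$, where $t$ is the error in the first coordinate. Minimize over $b$ with $t=0$. The minimum is attained because $l$ is coercive. Let $r_i$ be the resulting residuals.

By optimality, there are $\psi_i\in\partial l(r_i)$ with $\sum_{i\in S}\psi_i\tilde X_i=0$. Choose them as measurable functions of $(S,N)$, where $N=(N_1,\dots,N_n)$. Put $T:=\sum_{i\in S}\psi_iV_i$. Convexity gives, for all $(t,b)$,
$$\sum_{i\in S}l(\varepsilon_i-tV_i-\tilde X_i^\top b)\ge\sum_{i\in S}l(r_i)-tT.$$
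At a global minimizer, the left side is at most $\sum_{i\in S}l(r_i)$. Therefore
$$(\hat\beta_1(S)-\beta_1)\,T\ge0.\tag{S3}$$

**The variance of the score.** Let $d:=\lfloor(\rho-\kappa)n/3\rfloor$. With probability tending to one, $|S|\ge p+2d$. Suppose that fewer than $d$ residuals have $|r_i|\ge t_0$. Then for some $I\subseteq S$ with $|I|\ge p+d$, the vector $\varepsilon_I$ lies within $t_0\sqrt n$ of the column space of $\tilde X_I$. The orthogonal complement of that space has dimension at least $d$.

We use the following bound of Rudelson and Vershynin (2015). If $\varepsilon$ has independent coordinates with densities at most $C_0$, and $\Pi$ is an orthogonal projection of rank $d$, then
$$\mathbb P(\|\Pi\varepsilon\|\le t\sqrt d)\le(CC_0t)^d$$
for an absolute constant $C$. Condition on $S$ and the $\tilde X_i$, and take a union bound over $I$. By (A3), such an $I$ exists with probability at most $2^n(CC_0t_0\sqrt{n/d})^d$. This tends to zero for a small fixed $t_0>0$.

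By (A4), $|r_i|\ge t_0$ implies $|\psi_i|\ge c_0$ for a constant $c_0>0$. By (A2) and the law of large numbers, for a small fixed $t_1>0$, at most $d/2$ indices have $\sigma_i<t_1$, with probability tending to one. Hence, with probability tending to one,
$$v^2:=\sum_{i\in S}\psi_i^2\sigma_i^2\ge c_0^2t_1^2d/2.$$

**The Lyapunov ratio.** We have $\sum_{i\in S}\psi_i^4=O_P(n)$. For a Lipschitz loss this is immediate. For the squared loss, $\psi$ is an orthogonal projection of $\varepsilon_S$, and (A4) gives $\mathbb E[\psi_i^4\mid S,\tilde X]\le3C_0$. Next, (A2) gives $\max_i\mathbb E[V_i^4\mid N_i]=O_P(n^{4/5})$. Thus
$$L_n:=v^{-4}\sum_{i\in S}\psi_i^4\,\mathbb E[V_i^4\mid N_i]=O_P(n^{-1/5}).$$
The event $\mathcal E:=\{v>0,\ L_n\le n^{-1/10}\}$ is determined by $(S,N)$ and has probability tending to one.

**The comparison.** Condition on $N$, and regard the independent variables $V_i$ as the data. For fixed $\delta>0$, let $G:=\mathrm{cl}(1+T/(\delta v))$ on $\mathcal E$, and $G:=1$ otherwise. Then $G\ge\mathbf 1\{T\ge0\}$.

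Removing the term $\psi_kV_k$ from $T$ produces a function that does not depend on $V_k$. So $G$ has the influence envelope
$$\Delta:=\mathbf 1_{\mathcal E}\max_{k\in S}\frac{|\psi_kV_k|}{\delta v},\qquad\mathbb E[\Delta^4\mid N]\le\frac{n^{-1/10}}{\delta^4}.$$
The Berry–Esseen theorem, applied given $(S,N)$, has error at most $C\sqrt{L_n}$. It gives
$$\mathbb E[G\mid N]\le\Phi(\delta)+Cn^{-1/20}+\mathbb P(\mathcal E^c\mid N)=\Phi(\delta)+o_P(1).$$
By (S3), Theorem 2.2 and bounded convergence,
$$\limsup_n\mathbb P\big(\min_b\hat\beta_1(S_b)>\beta_1\big)\le\mathbb E\big(Q^\star_{\Phi(\delta)}\big)^B.$$
As $\delta\to0$, the right side tends to $\Gamma(B,\rho)$. Replacing $T$ by $-T$ handles the other side. ∎

### S1.6 Proof of Corollary 4.1

If observation $k$ is among the $m$ used for training, let $F^{(k)}$ be the holdout loss after training on the other $m-1$. Otherwise let $F^{(k)}=F$. In both cases $F^{(k)}$ does not depend on $Z_k$. Jensen's inequality and a sum over the $m$ training positions show that $\Delta:=\max_k|F-F^{(k)}|$ satisfies $\|\Delta\|_q\le m^{1/q}\gamma_q$. Since $\Delta\le1$, we get $\|\Delta\|_2\to0$.

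Let $R'$ be the mean of $F$ given the holdout set. It equals $\mathbb P(|S|\ge m)$ times an average of i.i.d. variables in $[0,1]$ with mean $R_m$. Hence $R'-R_m\to0$ in probability.

Condition on the holdout set, and take $G:=\mathrm{cl}((F-R'-\delta)/\delta)$. By Markov's inequality, its mean is at most
$$\frac{R'}{R'+\delta}\le y:=\frac1{1+\delta}.$$
Apply Theorem 2.2 and average over the holdout set, using Jensen's inequality for the remainder. This gives
$$\mathbb P\big(\min_bF_b\ge R'+2\delta\big)\le\mathbb E(Q_y^\star)^B+o(1).$$
Since $Q_y^\star<1$ almost surely, the first term is at most $\alpha/2$ for some $B=B(\alpha,\delta,\rho)$. The same argument applies to $1-F$. Finally, $|R'-R_m|\le\delta$ with probability tending to one, which proves the corollary. ∎
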